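# Mixing Times of MCMC for Generalized Penalized Spline Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many iterations the usual samplers for Bayesian penalized splines need. We consider one smooth term with binary, Poisson or unit variance normal responses, canonical link and a regular design. The splines have degree $q\ge1$ on $k$ equal intervals, and the inverse Gamma prior has scale $o(1/k)$. We treat the Gibbs sampler, its version with a Laplace approximated full conditional, and the Metropolis-Hastings sampler with weighted least squares proposals. The basis dimension is at least of the order of the optimal degrees of freedom and at most a power of $n$ below $1/2$ (below $1/3$ for Metropolis-Hastings). The starting value may oversmooth by at most a constant factor.

If the true curve has a nonzero, square integrable derivative of order $q+1$, all three samplers reach the posterior at an explicit time of order $kn^{-1/(2q+3)}\log n$. They do not reach it earlier unless they start at nearly the right smoothing parameter. The order of smoothness cannot be lowered. For $3/2<s<q+1$ and $k\gg n^{1/(2s+1)}$ there is a curve of smoothness $s$ for which, along a sequence of sample sizes, chains started from an undersmoothed fit miss the posterior for $\exp(cn^{1/(2s+1)})$ iterations. Even so, for $3/2<s\le q+1$ the draws of the two exact samplers attain the minimax rate in truncated squared error after $O(kn^{-1/(2s+1)})$ iterations.

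## 1 Introduction

Penalized splines (Eilers & Marx, 1996) for non-normal responses are commonly fitted in one of two ways. One applies a Laplace approximation to a mixed model. The other puts a prior on the smoothing parameter and runs a Markov chain (Lang & Brezger, 2004; Brezger & Lang, 2006).

Kauermann, Krivobokova & Fahrmeir (2009) ask how the two approaches compare when the spline basis grows with the sample size. They analyse the Laplace approximation and take the MCMC output as the exact answer. They also suggest a simplified sampler in which the Laplace approximation replaces the full conditional of the coefficients. This leaves the other half of the comparison open. One needs to know whether the chain delivers the posterior in a feasible number of iterations, and whether the errors of the simplified sampler accumulate.

Existing theory does not settle this.

- Román & Hobert (2012) prove geometric ergodicity in linear mixed models for a fixed data set.
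- Agapiou, Bardsley, Papaspiliopoulos & Stuart (2014) show in Gaussian linear inverse problems that the update of the prior precision slows down as the discretization is refined.
- Ascolani & Zanella (2024) and Ascolani, Roberts & Zanella (2024) bound mixing times in hierarchical models with many exchangeable groups. Spline coefficients are informed very unequally by the data, and a fixed curve is not a draw from their prior.
- Nickl & Wang (2024) obtain polynomial time guarantees in a nonparametric problem with a prior scale fixed in advance. Bandeira, Maillard, Nickl & Wang (2023) construct nonlinear regression problems in which local samplers fail.
- Contraction theorems such as those of Rousseau & Szabó (2017) and Bach & Klein (2021) concern the posterior itself rather than the output of a sampler.

Under the assumptions listed in Section 2, we show that the answer depends on the smoothness of the true curve. With $q+1$ derivatives, and polynomials of degree at most $q$ excluded, we find the mixing time including its leading constant. At the basis dimension used by Kauermann et al. it is of order $\log n$, and their simplified sampler is asymptotically correct. With slightly less smoothness and enough knots, all three samplers can fail for longer than any power of $n$. Welham & Thompson (2009) have noted that the likelihood of a spline mixed model can be bimodal. We show that one fixed curve can produce such a trap for infinitely many $n$, and we bound its lifetime from below. Finally, the exact samplers estimate the curve at the optimal rate whether or not they have converged. To our knowledge these are the first results of this kind for Bayesian penalized splines.

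Section 2 gives the model and the samplers. Section 3 treats smooth curves and Section 4 rougher ones. Section 5 concludes, and all proofs are in the Appendix.

## 2 Bayesian P-Spline Smoothing

Let $y_1,\dots,y_n$ be independent Bernoulli, Poisson or unit variance normal variables with natural parameters $\eta(x_i)$ and cumulant function $b(\cdot)$. Fix $q\ge1$ and put $m=q+1$, $r=k-1$ and $\tau_j=j/k$. The curve is modelled as $P(x)\theta=X(x)\beta+Z(x)u$, with
$$X(x)=(1,x,\dots,x^q/q!),\qquad Z(x)=\{(x-\tau_j)_+^q/q!\}_{j=1,\dots,r}.$$
We write $P_i=P(x_i)$, and $\mathbf P=(\mathbf X,\mathbf Z)$ for the matrix with these rows. The log likelihood and its penalized version are
$$l(\theta)=\sum_i\{y_iP_i\theta-b(P_i\theta)\},\qquad l_p(\theta,\lambda)=l(\theta)-\frac\lambda2|u|^2,$$
where $|\cdot|$ is the Euclidean norm. Let $\hat\theta_\lambda$ maximize $l_p$, and let $\mathbf F(\theta,\lambda)=-\partial^2l_p/\partial\theta\,\partial\theta^T$.

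The prior is flat for $\beta$, $N(0,\mathbf I/\lambda)$ for $u$, and Gamma with shape $a_u$ and rate $b_u$ for $\lambda=\sigma_u^{-2}$. Denote the joint posterior by $\pi$, the full conditional of $\theta$ by $\pi_\lambda$, and its Laplace approximation by
$$\gamma_\lambda=N\{\hat\theta_\lambda,\mathbf F(\hat\theta_\lambda,\lambda)^{-1}\}.$$

Given $(\theta_t,\lambda_t)$, an iteration first produces $\theta_{t+1}$ in one of three ways.

**(G)** Draw from $\pi_{\lambda_t}$.

**(L)** Draw from $\gamma_{\lambda_t}$, as suggested by Kauermann et al. (2009).

**(M)** Make a Metropolis-Hastings step for $\pi_{\lambda_t}$ with proposal $N(\theta_t+\mathbf F^{-1}\partial l_p/\partial\theta,\ \mathbf F^{-1})$, evaluated at $(\theta_t,\lambda_t)$. This is the weighted least squares proposal of Gamerman (1997).

It then draws from the full conditional of $\lambda$, that is
$$\lambda_{t+1}=\frac{\Gamma_{t+1}}{b_u+|u_{t+1}|^2/2},\qquad \Gamma_{t+1}\sim\text{Gamma}(\alpha,1),\quad \alpha=a_u+r/2. \tag{2.1}$$
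Samplers (G) and (M) leave $\pi$ invariant, while (L) in general does not. Let $\mathrm{TV}(t)$ be the total variation distance between $\pi$ and the law of $(\theta_t,\lambda_t)$ given the data.

For a smoothness index $s\in(3/2,m]$ put
$$\nu=n^{1/(2s+1)},\qquad \lambda_*=nk\,\nu^{-2m}.$$
These are the orders of the optimal degrees of freedom and of the corresponding penalty. Positive constants are denoted by $c$ and $C$. Our assumptions are the following.

(A1) The point $x_i$ is the $i/n$ quantile of a positive Lipschitz density on $[0,1]$.

(A2) The curve $\eta$ is fixed and has smoothness $s$. By this we mean that for every $d\ge1$ there is a function $g$ with $\|\eta-g\|_\infty\le Cd^{-s}$ and $\|g^{(m)}\|_2\le Cd^{m-s}$.

(A3) For some $c_0>0$ we have $c\nu\le k\le n^{1/2-c_0}$. For statements about (M) we require $k\le n^{1/3-c_0}$.

(A4) The shape $a_u>0$ is fixed and $n^{-C}\le b_u=o(1/k)$.

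(A5) The chain starts at some $\lambda_0\in(0,C\lambda_*]$ and at $\theta_0=\hat\theta_{\lambda_0}$.

Hölder functions of order $s$ satisfy (A2), and for $s=m$ the assumption says that $\eta^{(m)}$ is square integrable. The scenario of Kauermann et al. is $s=m$ and $k\asymp\nu$. There $\lambda_*\asymp n^{2/(2q+3)}$, so (A5) is their condition on the penalty. They too let $b_u$ tend to zero. A fixed $b_u$ is not covered here. With probability tending to one the modes used below exist and the posterior is proper (Lemma 3).

## 3 Convergence for Smooth Curves

### 3.1 The Update of the Smoothing Parameter

Let $\mathbf W=\mathrm{diag}[b''\{\eta(x_i)\}]$ and
$$\mathbf K=\mathbf Z^T\mathbf W\mathbf Z-\mathbf Z^T\mathbf W\mathbf X(\mathbf X^T\mathbf W\mathbf X)^{-1}\mathbf X^T\mathbf W\mathbf Z,$$
with eigenvalues $\kappa_1\ge\dots\ge\kappa_r$. The matrix $\mathbf S_\lambda=\mathbf K(\mathbf K+\lambda\mathbf I)^{-1}$ has eigenvalues $\varphi_j(\lambda)=\kappa_j/(\kappa_j+\lambda)$. Put $df(\lambda)=\sum_j\varphi_j$ and $N(\lambda)=\sum_j\varphi_j^2$.

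Suppose that $s=m$ and $J=\int_0^1\{\eta^{(m)}\}^2>0$. We show in the Appendix that the log posterior density of $\log\lambda$ has derivative close to $\{N(\lambda)-\lambda J/k\}/2$. This function is decreasing, and we call its zero $\lambda^\circ$. Near $\lambda^\circ$ the expected update of $\sigma_u^2$ has slope close to
$$\rho=\frac1r\sum_{j=1}^r\{1-\varphi_j(\lambda^\circ)\}^2\{1+2\varphi_j(\lambda^\circ)\}. \tag{3.1}$$
The relative posterior spread of $\sigma_u^2$ is $O(\nu^{-1/2})$, and $\rho^t$ reaches this size at
$$t_*=\frac{\log n}{(4q+6)\log(1/\rho)}. \tag{3.2}$$

### 3.2 The Mixing Time

**Theorem 1** Assume (A1) to (A5) with $s=q+1$ and $J>0$. Then $t_*\asymp kn^{-1/(2q+3)}\log n$. For each of (G), (L) and (M) and every $\varepsilon\in(0,1)$, the following hold in probability.

(a) $\sup_{t\ge(1+\varepsilon)t_*}\mathrm{TV}(t)\to0$. For (L) the supremum is restricted to $t\le\exp(c\nu)$, for some $c>0$.

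(b) If $|\log(\lambda_0/\lambda^\circ)|$ is bounded away from zero, then $\inf_{t\le(1-\varepsilon)t_*}\mathrm{TV}(t)\to1$.

**Remarks**

1. The distance falls from one to zero within $o(t_*)$ iterations, so the chains have a cutoff. In terms of the fit, $t_*\asymp(k/df)\log df$. Additional knots therefore increase the number of iterations proportionally.

2. For $k\asymp n^{1/(2q+3)}$ we have $t_*\asymp\log n$. In the B-spline basis an iteration of (M) takes $O(n)$ operations, so an asymptotically exact posterior draw takes $O(n\log n)$ once the starting fit is available.

3. The number $\rho$ is a fraction of missing information. Its role as a rate of convergence is classical (Liu, Wong & Kong, 1994; Sahu & Roberts, 1999). The theorem shows that it determines the mixing time in growing dimension, even from a distant start.

## 4 Rougher Curves

### 4.1 Slow Mixing

**Theorem 2** Let $3/2<s<q+1$. Assume (A1), (A3), (A4) and $k/\nu\to\infty$. Then there are a curve $\eta$ satisfying (A2), a constant $c>0$ and sample sizes $n_1<n_2<\cdots$ with the following property. For each of (G), (L) and (M), started as in (A5) with $\lambda_0\le c\lambda_*$,
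$$\inf_{t\le\exp(cn^{1/(2s+1)})}\mathrm{TV}(t)\to1$$
in probability along $n_j$.

**Remarks**

4. The curve is a lacunary cosine series, and it is Hölder of order $s$ if $s$ is not an integer. Since $s$ may be arbitrarily close to $q+1$, the order of smoothness in Theorem 1 is sharp.

5. The obstacle is the step (2.1). The theorem already covers perfect draws of $\theta$, and the underlying bound (A.12) holds for every update of $\theta$ that preserves $\pi_\lambda$.

6. In this example the Laplace approximation of the log marginal likelihood has error $o(1)$, both at the trap and at values of $\lambda$ with exponentially larger posterior density. It therefore reveals the error made by the chain, which reverses the usual roles of the two methods.

### 4.2 Estimation without Convergence

**Theorem 3** Assume (A1) to (A5) with $3/2<s\le q+1$. For (G) and (M) there is a constant $C$ such that, in probability,
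$$\sup_{t\ge Ck/\nu}\Pr\left[\frac1n\sum_{i=1}^n\min\big\{1,\,|P_i\theta_t-\eta(x_i)|^2\big\}>Cn^{-\frac{2s}{2s+1}}\ \Big|\ y\right]\to0 .$$

**Remarks**

7. The sampler does not need to know $s$. The choices $k\asymp n^{1/4}$, $\lambda_0\le nk^{-2q-1}$ and a burn in of $k$ iterations give the minimax rate for every $s\in(3/2,q+1]$. This includes the curve of Theorem 2.

## 5 Conclusion

Under (A1) to (A5), MCMC is a sound benchmark for the Laplace approximation when the curve has a nonzero square integrable derivative of order $q+1$. The required burn in is (3.2), and the Metropolis-Hastings correction can be dropped. For rougher curves the chain may miss the posterior in every run of polynomial length, although the exact samplers still estimate the curve at the optimal rate. We have not treated additive models, unknown dispersion or bases of dimension $n^{1/2}$ and above.

## A Technical Details

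We write $\lesssim$ and $\asymp$ for bounds up to constants. In matrix expressions a function stands for its values at the design points. Put
$$d_\lambda=\min\{k,(nk/\lambda)^{1/(2m)}\},\qquad \lambda_{\rm b}=nk^{1-2m},\qquad \|\theta\|_\lambda^2=|\mathbf P\theta|^2+\lambda|u|^2 .$$
Then $\lambda+\lambda_{\rm b}\asymp nk\,d_\lambda^{-2m}$ and $\lambda_{\rm b}\lesssim\lambda_*$.

The *range* is the interval $0<\lambda\le R\lambda_*$, where $R$ is fixed but arbitrary. On it $d_\lambda\gtrsim\nu$, $nd_\lambda^{-2s}\lesssim\nu$ and $b_u\lambda=o(\nu)$. From Lemma 2 on, bounds are uniform over the range and constants may depend on $R$.

### A.1 Spline Bounds

Let $\mathbf D=\mathrm{diag}(0_m,1_r)$, $\mathbf H_\lambda=\mathbf P^T\mathbf W\mathbf P+\lambda\mathbf D$ and $\bar\theta_\lambda(g)=\mathbf H_\lambda^{-1}\mathbf P^T\mathbf Wg$. The $u$-part of this vector satisfies $\bar u_\lambda(g)=\mathbf S_\lambda\bar u_0(g)$. We omit the argument when $g=\eta$.

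**Lemma 1** Let $0\le\lambda\le nk$. Every spline $f=P(\cdot)\theta$ satisfies $|\mathbf P\theta|^2\asymp n\|f\|_2^2$ and
$$(\lambda+\lambda_{\rm b})|u|^2\lesssim\|\theta\|_\lambda^2,\qquad \|f\|_\infty^2\lesssim\frac{d_\lambda}n\|\theta\|_\lambda^2,\qquad \|f'\|_2^2\lesssim\frac{d_\lambda^2}n\|\theta\|_\lambda^2. \tag{A.1}$$
Moreover $\kappa_j\asymp nkj^{-2m}$, so that $df(\lambda)\asymp N(\lambda)\asymp d_\lambda$. Finally,
$$k|\bar u_0(g)|^2+\frac{k^{2m}}n|\mathbf P\bar\theta_0(g)-g|^2\lesssim\|g^{(m)}\|_2^2, \tag{A.2}$$
$$|\mathbf P\bar\theta_\lambda-\eta|^2+(\lambda+\lambda_{\rm b})|\bar u_\lambda|^2\lesssim nd_\lambda^{-2s},\qquad \|P\bar\theta_\lambda-\eta\|_\infty\lesssim d_\lambda^{1/2-s}. \tag{A.3}$$

*Proof.* Each knot interval contains of order $n/k\to\infty$ regularly spaced design points. Equivalence of norms on polynomials gives $|\mathbf P\theta|^2\asymp n\|f\|_2^2$ and $k|u|^2\lesssim k^{2m}\|f\|_2^2$. This proves the first bound in (A.1), and the same equivalence proves the other two when $d_\lambda=k$.

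If $d=d_\lambda<k$, split $[0,1]$ into $\lfloor d\rfloor$ equal intervals $I$. On $I$ the spline is a polynomial plus $\sum_{\tau_j\in I}u_j(x-\tau_j)_+^q/q!$. By Cauchy-Schwarz this sum is $O(d^{1/2-m}k^{1/2}|u_I|)$, and its derivative obeys the same bound multiplied by $d$. Equivalence of norms for the polynomial and the identity $kd^{-2m}=\lambda/n$ give (A.1).

By (A.1) we have $P_i\mathbf H_\lambda^{-1}P_i^T\lesssim d_\lambda/n$, hence $df(\lambda)\lesssim d_\lambda$. Since $df(\kappa_j)\ge j/2$ and $\kappa_1\lesssim nk$, it follows that $\kappa_j\lesssim nkj^{-2m}$.

For the lower bound let $j\le ck$. Take $j+m$ splines with disjoint supports whose B-spline coefficients are the values at the knots of smooth bumps of width of order $1/j$. The entries of $u$ are $k^q$ times the $m$th differences of these coefficients. Hence $k|u|^2\lesssim j^{2m}\|f\|_2^2$ on their span. This span has a $j$-dimensional subspace that is $\mathbf W$-orthogonal to the columns of $\mathbf X$, and the max-min principle gives $\kappa_j\gtrsim nkj^{-2m}$. For $j>ck$ use $\kappa_r\gtrsim\lambda_{\rm b}$, which follows from (A.1).

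Now let $P\theta'$ be a quasi-interpolant of $g$. This operator is local, is bounded in the supremum norm and reproduces polynomials of degree $q$ (de Boor, 2001, Chapter XII). By Taylor's formula its error on a knot interval is $O(k^{1/2-m})$ times the local $L_2$ norm of $g^{(m)}$. Likewise $|u'_j|$ is $O(k^{-1/2})$ times that norm. Thus $\theta'$ satisfies the bound (A.2). Applying (A.1) to $\bar\theta_0(g)-\theta'$ transfers it to $\bar\theta_0(g)$.

For (A.3), take $g$ from (A2) with $d=d_\lambda$. Then $\theta'$ satisfies both bounds in (A.3). Since $\bar\theta_\lambda$ minimizes the penalized weighted sum of squares, $\|\bar\theta_\lambda-\theta'\|_\lambda^2\lesssim nd_\lambda^{-2s}$. Another use of (A.1) completes the proof. ∎

**Lemma 2** If $s=m$, then $k|\bar u_\lambda|^2\to J$ and $k\,\bar u_\lambda^T(\mathbf I-\mathbf S_\lambda)\bar u_\lambda\to0$.

*Proof.* First let $g$ be infinitely differentiable. Following the form of the spline error found by Barrow & Smith (1978), put
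$$g_1(x)=k^{-m}g^{(m)}(x)B_m(kx-\lfloor kx\rfloor)/m!,$$
where $B_m$ is the Bernoulli polynomial. The function $g-g_1$ has $m-2$ continuous derivatives. Its next derivative jumps by $g^{(m)}(\tau_j)/k$ at $\tau_j$, and its $m$th derivative is $O(1/k)$ between knots. So $g-g_1$ is a spline with $u_j=g^{(m)}(\tau_j)/k$ plus a function $g_2$ with $\|g_2^{(m)}\|_2=O(1/k)$. By (A.2), $k|\bar u_0(g_2)|^2\to0$.

The periodic Bernoulli function integrates to zero against each interior B-spline, because the translates of a B-spline sum to one. The weights, the design density and $g^{(m)}$ are continuous, and $n/k\to\infty$. The $\mathbf W$-inner product of $g_1$ with an interior B-spline is therefore $o(k^{-m}n/k)$, uniformly. For the $2q$ boundary B-splines it is $O(k^{-m}n/k)$. The Gram matrix of the B-splines has eigenvalues of order $n/k$, so $|\mathbf P\bar\theta_0(g_1)|^2=o(nk^{-2m})$. By (A.1), $k|\bar u_0(g_1)|^2\to0$.

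Hence $k|\bar u_0(g)|^2\to\|g^{(m)}\|_2^2$. By density and (A.2) this extends to $g=\eta$.

For a smooth $\chi$ with compact support in $(0,1)$, (A.3) gives
$$\sum_j\bar u_{\lambda,j}\chi(\tau_j)=(-1)^m\int (P\bar\theta_\lambda)\,\chi^{(m)}\to\int\eta^{(m)}\chi .$$
Cauchy-Schwarz yields $\liminf k|\bar u_\lambda|^2\ge J$. Both claims now follow from
$$0\le\bar u_\lambda^T(\mathbf I-\mathbf S_\lambda)\bar u_\lambda\le|\bar u_0|^2-|\bar u_\lambda|^2. \qquad ∎$$

### A.2 The Full Conditional

We use the following standard facts (Bakry, Gentil & Ledoux, 2014). Let $p\propto e^{-V}$ be a density on a convex set, with $V-c|x|^2/2$ convex. Then
$$\mathrm{KL}(p'\|p)\le(2c)^{-1}\mathrm E_{p'}|\nabla\log(p'/p)|^2,$$
and under $p$ every 1-Lipschitz function is sub-Gaussian with variance factor $1/c$. The use of the first fact for Laplace approximations follows Kasprzak, Giordano & Broderick (2025); see also Katsevich & Spokoiny (2025).

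Let $Q(\lambda)=l_p(\hat\theta_\lambda,\lambda)$ and $L(\lambda)=\int e^{l(\theta)}p(u|\lambda)\,d\theta$. Define
$$U(\lambda)=2\alpha-2b_u\lambda-\lambda\,\mathrm E|u|^2 .$$
We write $U_\pi$ or $U_\gamma$ according as the expectation is under $\pi_\lambda$ or $\gamma_\lambda$. Statements about $U$ hold for both. The posterior density $p(z)$ of $z=\log\lambda$ satisfies $(\log p)'=U_\pi/2$.

**Lemma 3** On an event of probability tending to one the following hold.

(a) $\|\hat\theta_\lambda-\bar\theta_\lambda\|_\lambda^2\lesssim d_\lambda$ and $\max_i|P_i(\hat\theta_\lambda-\bar\theta_\lambda)|\le n^{o(1)}(d_\lambda/n)^{1/2}$.

(b) The total variation distance between $\pi_\lambda$ and $\gamma_\lambda$ is $O(d_\lambda/\sqrt n)$, and the Laplace approximation of $\log L(\lambda)$ has error $o(1)$. In particular, $\log L(\lambda)=Q(\lambda)+O(\nu)$ for $\lambda\asymp\lambda_*$.

(c) Under both $\pi_\lambda$ and $\gamma_\lambda$,
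$$U(\lambda)=N(\lambda)-\lambda|\bar u_\lambda|^2+o(d_\lambda), \tag{A.4}$$
$$\tfrac12\mathrm{Var}(\lambda|u|^2)=\sum_j(1-\varphi_j)^2(1+2\varphi_j)+2\lambda\bar u_\lambda^T(\mathbf I-\mathbf S_\lambda)\bar u_\lambda+o(d_\lambda). \tag{A.5}$$

(d) Put $\hat\eta_i=P_i\hat\theta_\lambda$ and $D_\lambda(\theta)=\sum_i\{b(P_i\theta)-b(\hat\eta_i)-b'(\hat\eta_i)(P_i\theta-\hat\eta_i)\}$. For all $\lambda'\in[\lambda,\infty)$ and $x\ge0$,
$$\int_{D_\lambda\ge x}e^{l(\theta)}p(u|\lambda')\,d\theta\lesssim e^{Q(\lambda)-x/2}.$$

*Proof.* (a) Let $e=y-b'(\eta)$ and $\theta^e=\mathbf H_\lambda^{-1}\mathbf P^Te$. The vector $\sqrt\lambda\,u^e$ has covariance $\mathbf S_\lambda(\mathbf I-\mathbf S_\lambda)$.

The $e_i$ are independent with bounded moments of all orders. The central $L_p$ norm of a linear or quadratic form in $e$ is therefore at most a constant times the Euclidean norm of its coefficients (Whittle, 1960). Apply this with large $p$ on a grid of polynomially many values of $\lambda$. It gives $\max_i|P_i\theta^e|\le n^{o(1)}(d_\lambda/n)^{1/2}$, $\|\theta^e\|_\lambda^2\lesssim d_\lambda$ and, for $h=0,1$,
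$$\lambda u^{eT}\mathbf S_\lambda^hu^e=\sum_j\varphi_j^{1+h}(1-\varphi_j)+o(d_\lambda),\qquad \lambda\bar u_\lambda^T\mathbf S_\lambda^hu^e=o(d_\lambda). \tag{A.6}$$
These bounds extend to the whole range. Indeed, $\|\mathbf H_0^{-1}\|\le n^C$, so all the forms are Lipschitz in $\lambda$ with a polynomial constant.

At $\tilde\theta=\bar\theta_\lambda+\theta^e$ the gradient of $l_p$ is $\mathbf P^T\{b'(\eta)+\mathbf W(\mathbf P\tilde\theta-\eta)-b'(\mathbf P\tilde\theta)\}$. In the norm dual to $\|\cdot\|_\lambda$ it is at most of order
$$|\mathbf P\tilde\theta-\eta|\,\max_i|P_i\tilde\theta-\eta(x_i)|\lesssim d_\lambda^{1-s}+n^{o(1)}d_\lambda/\sqrt n\to0 .$$
By (A.1), $l_p$ is uniformly strongly concave in $\|\cdot\|_\lambda$ on the unit ball around $\tilde\theta$. So $\hat\theta_\lambda$ exists and $\|\hat\theta_\lambda-\tilde\theta\|_\lambda\to0$. This proves (a). It also shows that the weights at the mode equal $\mathbf W$ up to a factor $1+o(1)$.

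(b) Use the coordinates $\xi=\mathbf F(\hat\theta_\lambda,\lambda)^{1/2}(\theta-\hat\theta_\lambda)$. Then $\pi_\lambda\propto\gamma_\lambda e^{-T}$, where $T$ is the third order Taylor remainder of $-l$. Let $\mathcal B$ be the ball of radius $R_n=\sqrt k\log n$. On $\mathcal B$ the numbers $\Delta_i=P_i(\theta-\hat\theta_\lambda)$ are uniformly $o(1)$, by (A.1) and (A3). So the Hessian of $-l_p$ is at least $\mathbf I/2$ there.

Outside $\mathcal B$, concavity gives $l_p-Q\le-R_n|\xi|/4$. The integral of $e^{l_p-Q}$ over this region is at most $e^{-cR_n^2}$, and the same holds for its Gaussian probability.

Let $\pi'$ and $\gamma'$ be the two laws conditioned on $\mathcal B$. Since $|\nabla T|^2\lesssim\sum_i\Delta_i^4$ on $\mathcal B$ and $\mathrm{Var}_\gamma(\Delta_i)\lesssim d_\lambda/n$,
$$\mathrm{KL}(\gamma'\|\pi')=\mathrm E_{\gamma'}T+\log\mathrm E_{\gamma'}e^{-T}\lesssim d_\lambda^2/n .$$
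Pinsker's inequality gives the first claim. The cubic part of $T$ has mean zero by symmetry, so $\mathrm E_{\gamma'}T=O(d_\lambda^2/n)$. Hence $\log\mathrm E_{\gamma'}e^{-T}\to0$, which is the second claim. The last follows from $\sum_j\log(1+\kappa_j/\lambda)\lesssim(nk/\lambda)^{1/(2m)}$, since the $\beta$-block of the determinant contributes $O(\log n)$.

(c) Let $\hat{\mathbf S}$ be $\mathbf S_\lambda$ computed with the weights at the mode. It lies between $\{1-o(1)\}\mathbf S_\lambda$ and $\{1+o(1)\}\mathbf S_\lambda$. Under $\gamma_\lambda$,
$$\lambda\mathrm E|u|^2=\mathrm{tr}(\mathbf I-\hat{\mathbf S})+\lambda|\hat u|^2,\qquad \tfrac12\mathrm{Var}(\lambda|u|^2)=\mathrm{tr}(\mathbf I-\hat{\mathbf S})^2+2\lambda\hat u^T(\mathbf I-\hat{\mathbf S})\hat u .$$
Inserting $\sqrt\lambda\,|\hat u-\bar u_\lambda-u^e|\to0$ and (A.6) gives (A.4) and (A.5).

Under either law the density of $u$ is $e^{-\lambda|u|^2/2}$ times a log-concave function, by Prékopa's theorem. So $\sqrt\lambda\,|u|$ is sub-Gaussian with variance factor one. By (b) its two means differ by $O(1)$, and they are $O(\sqrt k)$. Thus $\lambda|u|^2$ deviates from a common centre by $O(\sqrt k)$ in every $L_p$, under both laws. By Hölder's inequality and (b), its means and its variances differ by at most $n^{o(1)}kd_\lambda/\sqrt n=o(d_\lambda)$.

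(d) The score equation gives $l(\theta)=l(\hat\theta_\lambda)+\lambda\hat u^T(u-\hat u)-D_\lambda(\theta)$. Each summand of $D_\lambda$ is nonnegative and at least $c|\Delta_i|-C$. Keeping $m$ well separated design points shows that $\int e^{-D_\lambda/2}d\beta\lesssim1$ for every $u$. Finally, $\int e^{\lambda\hat u^Tu}p(u|\lambda')\,du\le e^{\lambda|\hat u|^2/2}$. ∎

From now on the data lie in the event of Lemma 3, and probabilities refer to the samplers.

### A.3 The Path of the Smoothing Parameter

We first study (L). Put $z_t=\log\lambda_t$ and
$$\Lambda(\lambda)=\frac{2\alpha}{2b_u+\mathrm E_\gamma|u|^2},\qquad G(\lambda)=\log\frac{\Lambda(\lambda)}\lambda=-\log\Big\{1-\frac{U_\gamma(\lambda)}{2\alpha}\Big\}.$$
Define the noise $\xi_t$ by $z_{t+1}=z_t+G(\lambda_t)+\xi_t$.

By Lemma 1, the covariance of $u$ under $\gamma_\lambda$ has norm $O\{1/(\lambda+\lambda_{\rm b})\}$ and trace of order $k/(\lambda+\lambda_{\rm b})$. Also $(\lambda+\lambda_{\rm b})|\hat u|^2\lesssim d_\lambda$, by (A.1), (A.3) and Lemma 3(a). Hence
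$$\Lambda(\lambda)\asymp\lambda+\lambda_{\rm b},\qquad G\ge\frac{U_\gamma}{2\alpha},\qquad |G|\asymp\frac{|U_\gamma|}k\lesssim\frac{d_\lambda}k\ \text{ if }\lambda\gtrsim\lambda_{\rm b}. \tag{A.7}$$

By (A.3), $\lambda|\bar u_\lambda|^2/d_\lambda\lesssim(\lambda/\lambda_*)^{\min\{1,(2s+1)/(2m)\}}$. So (A.4) gives a constant $x_0>0$ such that
$$U\ge cd_\lambda\ \text{ for }\lambda\le x_0\lambda_*,\qquad U\ge cd_\lambda-C\nu\ \text{ on the range}. \tag{A.8}$$

We have $\xi_t=\log(1+Y)-\log(1+Y')$, where $Y=\Gamma_{t+1}/\alpha-1$ and $Y'=(|u|^2-\mathrm E|u|^2)/(2b_u+\mathrm E|u|^2)$. Both variables are centred. By the covariance bounds above and Bernstein's inequality, both have tails at most $2e^{-ckx^2}$ for $0\le x\le1$. After truncation to $|Y|,|Y'|\le1/2$, the noise therefore has conditional mean $O(1/k)$ and is sub-Gaussian with variance factor $O(1/k)$. For fixed $\delta>0$ and $B=o(k)$, the exponential martingale inequality gives
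$$\Pr\Big(\max_{t\le B}|\xi_0+\dots+\xi_t|>\delta\Big)\lesssim Be^{-ck}+e^{-c\delta^2k/B}, \tag{A.9}$$
for the chain stopped on leaving the range. In particular $\lambda_1\asymp\lambda_0+\lambda_{\rm b}$ with probability tending to one.

**Lemma 4** For (L) the following hold with probability tending to one.

(a) There is $t_0\asymp k/\nu$ such that $\lambda_t\lesssim\lambda_*$ for all $t\le t_0$, and $\lambda_{t_0}\gtrsim\lambda_*$.

(b) Let $\lambda^\circ=e^{z^\circ}\asymp\lambda_*$ and a fixed $\Delta>0$ be such that, for each $\delta\in(0,\Delta)$,
$$U\ge c_\delta d_\lambda\ \text{ for }z\le z^\circ-\delta,\qquad U\le-c_\delta\nu\ \text{ for }z^\circ+\delta\le z\le z^\circ+2\Delta. \tag{A.10}$$
Let $\lambda_{\rm b}\lesssim\lambda_0\le e^\Delta\lambda^\circ$ and $\delta<\Delta/3$. Then there are $c$ and $C$, depending on $\delta$, such that for all $t\le e^{c\nu}$ the value $z_t$ is within $3\delta$ of the interval between $z_0$ and $z^\circ$. If also $t\ge Ck/\nu$, it is within $3\delta$ of $z^\circ$.

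*Proof.* Consider a block of $O(k/\nu)$ steps. By (A.9), all sums of consecutive noise terms in the block are at most $\delta/2$ in absolute value, except with probability $e^{-c\nu}$. We argue on this event.

(a) While $\lambda_{\rm b}\lesssim\lambda_t\le x_0\lambda_*$, the drift is at least $cd_{\lambda_t}/k$. So the chain passes a unit interval around $\log\lambda$ in $O(k/d_\lambda)$ steps. These times form a geometric sum of order $k/\nu$. Any later excursion below $x_0\lambda_*$ starts at a value of order $\lambda_*$, by (A.7), and has positive drift. This gives the lower bound.

For the upper bound, $\Lambda(\lambda)\le C(\lambda+\lambda_{\rm b})$ and $U_\gamma\le2N$ hold for large $n$, with $C$ independent of $R$. So a step from below $\lambda_*$ ends at $O(\lambda_*)$, and $G\le C\nu/k$ above $\lambda_*$. Thus $\lambda_t\lesssim\lambda_*$ up to $t_0$, and $R$ can be chosen so that the chain is never stopped.

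(b) Define $\Lambda_\pi$ like $\Lambda$, with $\mathrm E_\pi$ in place of $\mathrm E_\gamma$. It is increasing, because $\pi_\lambda$ is an exponential family with statistic $-|u|^2/2$. By (A.4) and (A.7), $\Lambda/\Lambda_\pi\to1$ for $\lambda\gtrsim\lambda_{\rm b}$. Together with (A.10) this gives, for such $\lambda$,
$$\log\Lambda\le z^\circ+\delta+o(1)\ \text{ if }z\le z^\circ+\delta,\qquad \log\Lambda\ge z^\circ-\delta-o(1)\ \text{ if }z\ge z^\circ-\delta .$$

Outside $[z^\circ-\delta,z^\circ+\delta]$ the drift points towards this interval and has size at least $cd_\lambda/k$. As in (a), an initial excursion lasts $O(k/\nu)$ steps, and it moves outwards by at most $\delta/2$. By the last display, every later excursion in the block stays within $2\delta$ of $z^\circ$. Choose the block longer than the initial excursion. Repeat the argument over $e^{c'\nu}$ blocks, with $c'$ small enough for a union bound. ∎

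**Lemma 5** Let $T\lesssim(k/\nu)\log n$, and suppose that (L) stays in the range up to time $T$ with probability tending to one. Then the laws of $(\theta_t,\lambda_t)_{t\le T+1}$ under (G), (L) and (M) differ by $o(1)$ in total variation.

*Proof.* Sum the lower bound for the drift from (A.7) and (A.8), and use (A.9). Since $z_{T+1}-z_1=O(\log n)$, we obtain with probability tending to one
$$\sum_{t\le T}d_{\lambda_t}\lesssim k\log n. \tag{A.11}$$
Couple each of the other chains with (L) maximally at every step. For (G), Lemma 3(b) and (A.11) bound the probability of a failure by $o(1)+O(k\log n/\sqrt n)$.

For (M), fix $\lambda$ and put $w(\theta)=\sum_i|P_i(\theta-\hat\theta_\lambda)|^3$ and $w_0=d_\lambda^{3/2}/\sqrt n$. The proposal density $p(\cdot|\theta)$ and $\gamma_\lambda$ are proportional to the exponentials of the second order Taylor polynomials of $l_p$ at $\theta$ and at $\hat\theta_\lambda$. If $w(\theta)$ is below a small constant, these polynomials differ at any $\theta'$ by at most
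$$C\sum_i|\Delta_i|(\Delta_i^2+\Delta_i'^2),\qquad \Delta_i=P_i(\theta-\hat\theta_\lambda),\quad \Delta_i'=P_i(\theta'-\hat\theta_\lambda).$$
By the Gaussian moment generating function, the log normalizing constants differ by $O\{w(\theta)+\sum_i|\Delta_i|d_\lambda/n\}$. Young's inequality gives
$$|\log p(\theta'|\theta)-\log\gamma_\lambda(\theta')|\lesssim w(\theta)+w(\theta')+w_0 .$$

If $w(\theta')$ is also small, the same bound holds with $\theta$ and $\theta'$ exchanged. It then also holds for the difference of $\log(\pi_\lambda/\gamma_\lambda)$ at the two points. So the density of accepted moves satisfies
$$\min\Big\{p(\theta'|\theta),\ p(\theta|\theta')\frac{\pi_\lambda(\theta')}{\pi_\lambda(\theta)}\Big\}\ge\gamma_\lambda(\theta')\,e^{-C\{w(\theta)+w(\theta')+w_0\}}.$$
As $\mathrm E_\gamma w\lesssim w_0$, one step of (M) from $\theta$ is within $C\{w(\theta)+w_0\}$ of $\gamma_\lambda$ in total variation.

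It remains to sum $w(\theta_t)$, taken at $\lambda=\lambda_t$, along the path of (L). It vanishes for $t=0$. For $t\ge1$ write
$$\theta_t-\hat\theta_{\lambda_t}=(\theta_t-\hat\theta_{\lambda_{t-1}})+(\hat\theta_{\lambda_{t-1}}-\bar\theta_{\lambda_{t-1}})-(\hat\theta_{\lambda_t}-\bar\theta_{\lambda_t})+(\bar\theta_{\lambda_{t-1}}-\bar\theta_{\lambda_t}).$$
The first term contributes $O(d_{\lambda_{t-1}}^{3/2}/\sqrt n)$ in conditional mean. By Lemma 3(a), the next two contribute at most $n^{o(1)}(d_{\lambda_{t-1}}+d_{\lambda_t})^{3/2}/\sqrt n$. By (A.11) these terms and the $w_0$ sum to at most $n^{o(1)}k^{3/2}/\sqrt n\to0$.

For the last term, $\partial\bar\theta_\lambda/\partial z=-\lambda\mathbf H_\lambda^{-1}\mathbf D\bar\theta_\lambda$ has squared $\lambda$-norm $O(nd_\lambda^{-2s})$. By (A.1) and (A.3), the sums of absolute cubes of both $\mathbf P\,\partial\bar\theta_\lambda/\partial z$ and $\mathbf P\bar\theta_\lambda-\eta$ are $O(nd_\lambda^{1/2-3s})=O(\nu^{3/2-s})$. The contribution is therefore $O(\nu^{3/2-s})\min(1,|z_t-z_{t-1}|)^3$. By (A.7), (A.11) and the tail bound for $\xi_t$, its sum is $O_p(\nu^{3/2-s}\log n)\to0$. ∎

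**Lemma 6** (a) Let $t_0\lesssim k/\nu$. Suppose that, with probability tending to one, (L) stays in the range up to $t_0$ and $z_{t_0}$ lies in a given interval $I$. Then for (G) and (M), every event concerning the states after time $t_0$ has probability at most
$$o(1)+\frac{C\sqrt k}{\min_Ip}\times(\text{its probability under the stationary chain}).$$

(b) For the stationary chains (G) and (M) and every $z$,
$$\Pr(z_t\le z<z_{t+1})\lesssim k^{-1/2}p(z). \tag{A.12}$$

*Proof.* (a) By (2.1) the density of $z_{t_0}$ is at most $C\sqrt k$. So under (G), on the event $z_{t_0}\in I$, the law of $(\theta_{t_0+1},\lambda_{t_0+1})$ is at most $C\sqrt k/\min_Ip$ times $\pi$. By Lemma 5 the laws of this state under (G) and (M) are within $o(1)$ of that dominated measure. The Markov property gives the claim.

(b) In stationarity, $z_t$ and $z_{t+1}$ are independent given $\theta_{t+1}$, and both have the law of a shifted $\log\Gamma_{t+1}$. Its density $f$ is log-concave and of order $\sqrt k$ at the median. If $F$ is its distribution function, $f\circ F^{-1}$ is concave, so $F(1-F)\lesssim k^{-1/2}f$. Average over $\theta_{t+1}$. ∎

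### A.4 Proof of Theorem 1

*Orders.* Here $\lambda_*=k\nu$, so Lemma 1 gives $\lambda^\circ\asymp\lambda_*$. Further,
$$1-\rho=r^{-1}\sum_j\varphi_j^2(3-2\varphi_j)\asymp\nu/k .$$
Also $\rho\ge c$, because $\kappa_j\lesssim\lambda_{\rm b}\lesssim\lambda^\circ$ for $j\ge r/2$. This gives the order of $t_*$.

*Localization.* By Lemma 2 and (A.4), $U=N(\lambda)-\lambda J/k+o(d_\lambda)$. Since $N$ is decreasing, (A.10) holds for every $\Delta$.

Fix a small $\delta$ and let $I=\{v:|\log(v\lambda^\circ)|\le\delta\}$. Run (G) for $O(t_*)$ steps and put $v_t=1/\lambda_t$. By Lemmas 4 and 5, with probability tending to one $v_t$ enters $I$ within $O(k/\nu)=o(t_*)$ steps and then remains there. If $|\log(v_0\lambda^\circ)|\le\delta/2$, it remains in $I$ from the start. This is uniform over starting values in the range.

The same applies to the stationary chain. Indeed, for $\lambda_2=R\lambda_*$,
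$$Q(\lambda_*)-Q(\lambda_2)\ge\tfrac12(\lambda_2-\lambda_*)|\hat u_{\lambda_2}|^2\ge\tfrac12(R-1)\{J-o(1)\}\nu,$$
by (A.6) and Lemma 2. Lemma 3 gives $L\lesssim e^{Q(\lambda_2)}$ above $\lambda_2$. It also gives $L\ge e^{Q(\lambda_*)-C\nu}$ on $[\lambda_*/2,\lambda_*]$, with $C$ independent of $R$. This interval has prior mass $e^{-o(\nu)}$ by (A4). Hence $\pi(\lambda>\lambda_2)\to0$ for large $R$.

*Contraction.* Under (G) the mean update and its derivative are
$$\mu(v)=\mathrm E(v_{t+1}|v_t=v)=\frac{2b_u+\mathrm E_\pi|u|^2}{2\alpha-2},\qquad \mu'(v)=\frac{\mathrm{Var}_\pi(\lambda|u|^2)/2}{2\alpha-2}.$$
By (A.5) and Lemma 2 we have $\rho_-\le\mu'\le\rho_+$ on $I$, where $\rho_\pm=\rho\pm C\delta(1-\rho)$. Note that $\log\rho_\pm=\{1+O(\delta)\}\log\rho$.

Since $\mu(v)/v=1-(U_\pi-2)/(2\alpha-2)$, the map $\mu$ has a fixed point $\hat v$ with $\hat v\lambda^\circ\to1$. Moreover $\mathrm{Var}(v_{t+1}|v_t)\lesssim\hat v^2/k$ on $I$.

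For $v_0\in I$ let $\bar v_0=v_0$ and $\bar v_{t+1}=\mu(\bar v_t)$. Up to the exit from $I$, the mean squared differences $e_t$ of $v_t$ and $\bar v_t$ satisfy $e_{t+1}\le\rho_+^2e_t+C\hat v^2/k$. Therefore
$$v_t=\bar v_t+O_p(\hat v\nu^{-1/2}),\qquad \rho_-^t|v_0-\hat v|\le|\bar v_t-\hat v|\le\rho_+^t|v_0-\hat v|. \tag{A.13}$$
For $\delta$ small it follows that $v_t=\hat v+O_p(\hat v\nu^{-1/2})$ at $t=\lceil(1+\varepsilon/2)t_*\rceil$. Applied to the stationary chain, this shows that $v=\hat v+O_p(\hat v\nu^{-1/2})$ under the posterior.

*Part (b).* The law of $|u|^2$ under $\pi_{1/v}$ increases stochastically with $v$, so the chain $v_t$ is stochastically monotone. For small $\delta$, compare it with the chain started at whichever of $e^{\pm\delta/2}/\lambda^\circ$ lies between $v_0$ and $\hat v$. By (A.13), at $t=\lfloor(1-\varepsilon)t_*\rfloor$ we have $|v_t-\hat v|\ge\hat v\nu^{-1/2+c}$ with probability tending to one. Hence $\mathrm{TV}(t)\to1$ for (G). Its distance to $\pi$ is nonincreasing in $t$, which covers earlier times. Lemma 5 transfers the result to (L) and (M).

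*Part (a).* Consider two starting values within $A\hat v\nu^{-1/2}$ of $\hat v$, with $A$ fixed. We show that the two laws of $v_B$ differ by $o(1)$ for $B=\lfloor\varepsilon t_*/3\rfloor$. We use a coupling by change of measure, in the spirit of Arnaudon, Thalmaier & Wang (2006). Put $\omega=B\nu/k\to\infty$ and $h=\omega^{-1/4}(kB)^{-1/2}$.

At each step, couple the two values $V$ and $V'$ of $b_u+|u|^2/2$ monotonically. Let $h_t$ be $\log(V'/V)$ clipped to $[-h,h]$. With one Gamma variable $\Gamma$, set
$$v_{t+1}=V/\Gamma,\qquad v'_{t+1}=V'/(\Gamma e^{h_t}).$$
Rescaling $\Gamma$ costs $O(kh^2)$ in Kullback-Leibler divergence per step. The total is $O(\omega^{-1/2})$, so the second path is within $o(1)$ of a genuine chain in total variation. In particular both paths stay in $I$ with probability tending to one.

On $I$, monotonicity gives $\mathrm E|V/\Gamma-V'/\Gamma|=|\mu(v_t)-\mu(v_t')|\le|v_t-v_t'|$. The rescaling either makes the paths meet, after which they agree, or reduces their distance by at least $ch\hat v$. Summing over the steps, the probability that they stay in $I$ and have not met by time $B$ is at most
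$$\frac{|v_0-v_0'|}{ch\hat vB}\lesssim A\omega^{-1/4}\to0 .$$

Apply this at time $\lceil(1+\varepsilon/2)t_*\rceil$ to the given chain and the stationary one, and let $A\to\infty$. One more iteration couples $\theta$ as well. Thus $\mathrm{TV}(t)\to0$ for (G) from $(1+\varepsilon)t_*$ on.

Lemma 5 gives the same for (M) and (L) up to time $3t_*$. For (M) the distance cannot increase afterwards. For (L) and $3t_*<t\le e^{c\nu}$, Lemma 4(b) shows that the chain is in the range at time $t-\lceil2t_*\rceil$. We restart the argument there, using its uniformity in the starting value. ∎

### A.5 Proof of Theorem 2

*One oscillation.* Let $f(x)=\nu^{-s}\cos(2\pi\nu x)$. In this step the weights are $b''\{g(x_i)\}$ for an arbitrary $g$ with $\|g\|_\infty+\|g'\|_\infty\le1$, and constants do not depend on $g$. Let $\zeta_j$ be the coordinates of $\mathbf K^{1/2}\bar u_0(f)$ in the eigenbasis of $\mathbf K$. Then
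$$\psi(\lambda):=\lambda|\bar u_\lambda(f)|^2=\sum_j\varphi_j(1-\varphi_j)\zeta_j^2 .$$
Write $x=\lambda/\lambda_*$, and let $\pi_f$ be the squared $\mathbf W$-norm of the projection of $f$ on the columns of $\mathbf X$. We claim that, for $\lambda\le nk$,
$$\sum_j(1-\varphi_j)\zeta_j^2\lesssim\nu x,\qquad \pi_f+\sum_j\varphi_j\zeta_j^2\lesssim\nu x^{-1/m},\qquad \sum_j\zeta_j^2\asymp\nu. \tag{A.14}$$

The first sum is at most $\lambda|\bar u_0(f)|^2$, so (A.2) applies. The second expression equals $\sup_\theta(f^T\mathbf W\mathbf P\theta)^2/\theta^T\mathbf H_\lambda\theta$. Replace the sum $f^T\mathbf W\mathbf P\theta$ by an integral, with an error bounded by the total variation of the summand, and integrate by parts. Since $\nu^2\le n$, this gives
$$|f^T\mathbf W\mathbf P\theta|\lesssim n\nu^{-s-1}\{\|P\theta\|_\infty+\|(P\theta)'\|_2\}\lesssim\sqrt n\,\nu^{-s-1}d_\lambda\|\theta\|_\lambda,$$
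which is the second bound. For the third, $f^T\mathbf Wf\asymp\nu$. The residual of $f$ from the spline space has squared norm $o(\nu)$, by (A.2) and $k/\nu\to\infty$. Also $\pi_f=o(\nu)$, by the second bound at $\lambda=nk$. This proves (A.14).

Let $H(z)=\log(\psi/N)$. Since $\partial\varphi_j/\partial z=-\varphi_j(1-\varphi_j)$, the derivatives $H'$ and $H''$ are bounded. By (A.14) and $N\asymp d_\lambda$,
$$H\le C+\log x\ \text{ for }x\le1,\qquad H\le C-\frac{\log x}{2m}\ \text{ for }x\ge1 .$$
The integral of $\psi$ over $z$ is $\sum_j\zeta_j^2$, and by (A.14) at least half of it comes from $1/C\le x\le C$. So $H\ge-C$ at some point of this interval.

For a small constant $\delta_0<1/2$, let $z^\circ=\log\lambda^\circ$ maximize $H(z)-\delta_0z$ over $\lambda\le nk$, and put $A^2=e^{-H(z^\circ)}$. Then $\lambda^\circ\asymp\lambda_*$ and $A\asymp1$, uniformly in $\delta_0$, and $H'(z^\circ)=\delta_0$. The function
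$$U^\circ=N-A^2\psi=N\{1-e^{H-H(z^\circ)}\}$$
therefore has the following properties, with $\Delta=c\delta_0$ and with $x_1$ independent of $\delta_0$.

(i) $U^\circ\ge N\{1-e^{\delta_0(z-z^\circ)}\}$ for all $\lambda\le nk$.

(ii) $U^\circ\le-c\delta_0(z-z^\circ)\nu$ for $z^\circ\le z\le z^\circ+2\Delta$.

(iii) $U^\circ\ge N/2$ for $x_1\lambda_*\le\lambda\le nk$.

*The curve.* We build
$$\eta(x)=\sum_{j\ge1}A_j\nu_j^{-s}\cos(2\pi\nu_jx),\qquad \nu_j=n_j^{1/(2s+1)},$$
inductively. Let $g_j$ be the sum of the first $j-1$ terms. Choose $n_j$ so large that
$$\nu_j\ge2\nu_{j-1},\qquad \nu_j^{2s}\ge n_{j-1},\qquad \|g_j^{(m)}\|_2^2\le\nu_j^{2m-2s}/j .$$
The last condition can be met because $s<m$. Let $A_j$ be the constant $A$ above for $n=n_j$ and $g=g_j$. The $A_j$ are bounded and $s>1$, so the condition on $g_j$ holds throughout if $n_1$ is large. Truncating the series at frequency $d$ verifies (A2).

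Now take $n=n_j$. By (A.2), $\lambda|\bar u_\lambda(g_j)|^2=o(\nu)$ on the range. The terms after the $j$th have squared Euclidean norm $O(1)$ at the design points, so they change $\sqrt\lambda\,\bar u_\lambda$ by $O(1)$.

The true weights differ from those of $g_j$ by $o(1)$. This changes $N$ by a factor $1+o(1)$. By the normal equations and (A.3), it changes $\bar\theta_\lambda$ by $o(\sqrt\nu)$ in $\lambda$-norm. Hence (A.4) becomes $U=U^\circ+o(d_\lambda)$, and (i) and (ii) give (A.10).

*The posterior lies above $z^\circ+\Delta$.* Recall that $(\log p)'=U_\pi/2$. Below $x_0\lambda_*$ this derivative is at least $c\nu$. By (i), the total decrease of $\log p$ between $x_0\lambda_*$ and $x_1\lambda_*$ is at most $C\delta_0\nu+o(\nu)$. By (iii), $\log p$ then increases by at least $c\nu$ on each of the next two unit intervals. These constants do not depend on $\delta_0$. Fixing $\delta_0$ small gives $\pi(z\le z^\circ+\Delta)\to0$.

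*The chains stay below it.* We have $\lambda_{\rm b}=o(\lambda_*)$. So if $\lambda_0\le c\lambda_*$ with $c$ small, the first step of (L) ends below $\lambda^\circ$. For (L) the claim is then Lemma 4(b).

For (G) and (M), Lemma 5 covers the times up to $t_0+1$, where $t_0\asymp k/\nu$ is such that $|z_{t_0}-z^\circ|\le3\delta$. By (ii) and $|U_\pi|\lesssim\nu$ near $z^\circ$, we can choose $\delta$ so small that
$$p(z^\circ+\Delta)\le e^{-c'\nu}\min_{|z-z^\circ|\le3\delta}p(z).$$
By Lemma 6, the probability of crossing $z^\circ+\Delta$ in the next $t$ steps is at most $o(1)+Cte^{-c'\nu}$. This tends to zero for $t\le e^{c'\nu/2}$. ∎

### A.6 Proof of Theorem 3

By Lemma 4(a), Lemma 6(a) applies with $t_0\asymp k/\nu$ and $I=\{z:|z-\log\lambda_*|\le C\}$.

Let $\tilde p(z)$ be $L(e^z)$ times the prior density of $z$, so that $p\propto\tilde p$. For $\lambda\asymp\lambda_*$ the log prior density is $o(\nu)$ by (A4), and $\lambda|Q'(\lambda)|=\lambda|\hat u_\lambda|^2/2\lesssim\nu$. Lemma 3(b) then gives $\log\tilde p=Q(\lambda_*)+O(\nu)$ for such $\lambda$.

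The normalizing constant of the posterior cancels in Lemma 6(a). So there is $C_1$ such that, for every set $\mathcal E$ and all $t>t_0$,
$$\Pr(\theta_t\in\mathcal E)\le o(1)+e^{C_1\nu-Q(\lambda_*)}\int\!\!\int_{\mathcal E}e^{l(\theta)}p(u|\lambda)\,d\theta\;p(\lambda)\,d\lambda, \tag{A.15}$$
where $p(\lambda)$ is the prior density.

By (A.8), $(\log\tilde p)'\ge c\nu$ below $x_0\lambda_*$. We can therefore choose a small constant $x$ such that the values $\lambda\le\lambda_-:=x\lambda_*$ contribute at most $e^{-\nu}$ to (A.15).

Take $\mathcal E=\{D_{\lambda_-}(\theta)\ge C_2\nu\}$. By Lemma 3(d), the values $\lambda\ge\lambda_-$ contribute at most
$$C\exp\{C_1\nu+Q(\lambda_-)-Q(\lambda_*)-C_2\nu/2\}.$$
Since $Q(\lambda_-)-Q(\lambda_*)=O(\nu)$, this tends to zero for large $C_2$.

Outside $\mathcal E$ we have $\sum_i\min\{1,|P_i(\theta-\hat\theta_{\lambda_-})|^2\}\lesssim\nu$. By (A.3) and Lemma 3(a), also $|\mathbf P\hat\theta_{\lambda_-}-\eta|^2\lesssim\nu$. Since $\nu/n=n^{-2s/(2s+1)}$, the theorem follows. ∎
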